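\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathrm{GG}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Stochastically Stable Gibbs Measures\\ and the Poulsen Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite-volume Gibbs measure of a mean-field spin glass is a random probability measure on a Hilbert ball. The laws of such random measures that are preserved by a Gaussian cavity field form a Choquet simplex. We ask which simplex this is, and study the face of hierarchical laws, those whose overlaps are nonnegative and ultrametric. For one cavity field, the hierarchical stable laws of any fixed, non-extremal energy form the Poulsen simplex: each is a limit of ergodic laws of the same energy. For the family of fields with covariances $q^p$, $p\in P$, there is a dichotomy. If $\sum_{p\in P}1/p=\infty$, the hierarchical stable laws are the mixtures of Ruelle Probability Cascades. Otherwise they contain every metrizable Choquet simplex as a closed face.
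\end{abstract}

\section{The Simplex of Stable Gibbs Measures}

In the framework of Arguin \cite{Arg}, the infinite-volume Gibbs measure of a mean-field spin glass is a random probability measure $\mu$ on the unit ball of a separable Hilbert space. It is observed through the overlaps $q_{ij}=v_i\cdot v_j$ of independent samples, or replicas. The laws of these random measures, taken up to isometry, form a compact convex set $\M$.

Let $\kappa$ be a centered Gaussian field on the ball, independent of $\mu$, with covariance $c(v\cdot v')$. Here $c(q)=\sum_{p\geq1}\beta_p^2q^p$ and $c(1)=1$. For $\lambda\geq0$ the field acts by
\begin{equation}\label{cavity}
\mu\longmapsto\mu^\lambda,\qquad
\mu^\lambda(dv)\ \propto\ \exp\Big(\lambda\kappa(v)-\tfrac{\lambda^2}{2}c(\|v\|^2)\Big)\,\mu(dv).
\end{equation}
This defines the cavity map $\Phi_\lambda:\M\to\M$. The second term in the exponent is the correction of Arguin and Chatterjee \cite{ArCh}. It cancels when $\mu$ lives on a sphere. A law fixed by the cavity maps is called \emph{stochastically stable} \cite{AC}.

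For spin systems on $\mathbb Z^d$ the corresponding symmetry is translation, and the geometry of the invariant states is classical \cite{Simon}. They form a Choquet simplex whose extreme points, the ergodic states, are dense. Up to affine homeomorphism there is only one nontrivial metrizable simplex with this property, the \emph{Poulsen simplex} \cite{LOS}. At the opposite end are the \emph{Bauer simplices}, whose extreme points form a closed set. The space $\M$ is one of them. The stable laws also form a simplex. Of which kind is it?

Earlier work points towards a Bauer simplex. Under regularity assumptions, stable systems of uncorrelated particles are mixtures of Poisson processes \cite{RA}. Stability under the whole family of covariances $q^p$ leads to the Ruelle Probability Cascades (RPC's) when the overlaps take finitely many values \cite{ArAi}; see \cite{Miller} for an extension. The full family of Ghirlanda-Guerra identities \cite{GG} implies ultrametricity \cite{PanU} and so characterizes the RPC's \cite{BR,PanBook}. The RPC's form a compact set \cite{Arg}, and up to spin flips they are now known to be the limits of the mixed even $p$-spin models \cite{AL}.

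We show that the picture changes as soon as the covariances are too few, even if ultrametricity is granted. Call a law \emph{hierarchical} if its overlaps are nonnegative and ultrametric. Say that a stable law has \emph{energy} $e$ if almost all its ergodic components satisfy $\E\,c(q_{12})=e$. Our main result is that, for every $c$ and every $0<e<1$, \emph{the hierarchical stable laws of energy $e$ form the Poulsen simplex} (Theorem \ref{thm:poulsen}). The RPC's are a nowhere dense part of it. If stability is required for all the covariances $q^p$ with $p$ in a set $P$, then the hierarchical laws form a Bauer simplex when $\sum_{p\in P}1/p=\infty$, and contain the Poulsen simplex as a closed face otherwise (Theorem \ref{thm:muntz}). This resembles the dichotomy of Glasner and Weiss for shifts over groups \cite{GW}, with M\"untz's condition in the role of property (T).

On the lattice, a state is approximated by ergodic ones by tiling space with large independent boxes. Here we place independent copies of a measure in orthogonal subspaces and give them Poisson-Dirichlet weights of small index $m$. One copy then carries almost all the mass, and the cavity field keeps replacing it by another. The difficulty is that the new leader is biased by the $m$-th power of its partition function, so the sum need not be stable. We correct this bias exactly. To do so we show that in a hierarchical stable law every replica has an order parameter of its own, and we use these parameters to build a change of measure.

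We do not know whether the stable laws of a given energy still form the Poulsen simplex when the hierarchical assumption is dropped.

Section \ref{sec:marks} expresses stability through marks attached to the replicas and gives the two families of examples that we need. Section \ref{sec:geometry} constructs the change of measure and proves the two theorems.

\section{Stochastic Stability and Marked Overlap Matrices}\label{sec:marks}

\subsection{Definitions}

By the theorem of Dovbysh and Sudakov \cite{DS,Arg}, $\M$ is the set of laws of weakly exchangeable positive semi-definite matrices $Q=(q_{ij})_{i,j\in\N}$ with $q_{ii}=1$. The random measure $\mu$ is the directing measure of $Q$. We metrize $\M$ by the Wasserstein distance $\dist$ associated with $\sum_{i<j}2^{-i-j}|q_{ij}-q'_{ij}|$, and we write $c_{ij}=c(q_{ij})$.

The matrix $Q$ is \emph{hierarchical} if $q_{ij}\geq q_{ik}\wedge q_{jk}\geq0$ for all $i,j,k$. A symmetric matrix with this property is the covariance of a Brownian motion indexed by a tree, so it is automatically positive semi-definite. We set
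$$\St=\{\nu\in\M:\Phi_\lambda\nu=\nu\text{ for all }\lambda\},\qquad
\U=\{\nu\in\St: Q\text{ is hierarchical }\nu\text{-a.s.}\}.$$
It is clear from \eqref{cavity} that $t\mapsto\Phi_{\sqrt t}$ is a Markov semigroup. The extreme points of $\St$ are its ergodic laws.

A \emph{marked matrix} is an overlap matrix together with marks $(\omega_i)_{i\in\N}$ in a Polish space, the joint law $\prob$ being invariant under finite permutations of $\N$. The overlaps and marks of the first $n$ replicas generate a $\sigma$-algebra $\F_n$.

Let $\chi_i=\chi(\omega_i)$ be positive and integrable. By exchangeability, $Z=\lim_MM^{-1}\sum_{i\leq M}\chi_i$ exists and is positive. The formula
\begin{equation}\label{reweight}
\E^\chi f=\E\big[f\,\chi_1\cdots\chi_n\,Z^{-n}\big],\qquad f\text{ bounded and }\F_n\text{-measurable},
\end{equation}
defines a new marked matrix, \emph{reweighted by $\chi$}.

The cavity map is an example. Given $Q$, let $(\kappa_i)$ be centered Gaussian with covariance $(c_{ij})$. We can take $\kappa_i=\kappa(v_i)+(1-c(\|v_i\|^2))^{1/2}g_i$ with independent standard Gaussians $g_i$. Hence $\Phi_\lambda\nu$ is the law of $Q$ after reweighting by $e^{\lambda\kappa_i}$. We denote this reweighted expectation by $\E_\lambda$.

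By exchangeability, $\E_\lambda$ is the limit as $M\to\infty$ of the averaged Gibbs expectations on $\{1,\dots,M\}$ with weights $e^{\lambda\kappa_i}$. Indeed, all positive and negative moments of $M^{-1}\sum_{i\leq M}e^{\lambda\kappa_i}$ are bounded in $M$ by Jensen's inequality. The usual Gaussian integration by parts formulas therefore hold for $\E_\lambda$. In particular, if $f$ is a bounded function of the overlaps of $n$ replicas,
\begin{equation}\label{generator}
\frac{d}{dt}\E_{\sqrt t}f=\E_{\sqrt t}[fL_n],\qquad
L_n=\sum_{i<j\leq n}c_{ij}-n\sum_{i\leq n}c_{i,n+1}+\frac{n(n+1)}2c_{n+1,n+2}.
\end{equation}

\begin{df}
Let $0\leq m<1$. Let $r$ be a bounded Borel function, $r_{ij}=r(q_{ij})$, and let $b_i$ be a bounded function of the mark $\omega_i$. The pair $(r,b)$ satisfies $\GG_m$ if
\begin{equation}\label{GG}
(n-m)\,\E[r_{1,n+1}\mid\F_n]=b_1+\sum_{j=2}^nr_{1j}\qquad\text{for all }n\geq1 .
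\end{equation}
We write $\St_e$ for the set of $\nu\in\M$ such that $(c,e)$ satisfies $\GG_0$ for the constant $e$, with no marks.
\end{df}

By exchangeability, replica $1$ can be replaced in \eqref{GG} by any $i\leq n$. The set $\St_e$ consists of the solutions of the Ghirlanda-Guerra identities for the single function $c$ with $\E\,c_{12}=e$. It is compact and convex, and $\bigcup_e\St_e$ is compact.

\begin{df}
\emph{Order parameters} for a hierarchical matrix are marks $\zeta_i$, each a probability measure on $[0,1]$, such that $(\psi,\zeta(\psi))$ satisfies $\GG_0$ for every bounded Borel $\psi$. Equivalently,
\begin{equation}\label{order}
\mathrm{Law}(q_{1,n+1}\mid\F_n)=\frac1n\Big(\zeta_1+\sum_{j=2}^n\delta_{q_{1j}}\Big)\qquad\text{for all }n\geq1.
\end{equation}
\end{df}

On $\{q_{12}>u\}$ the events $\{q_{13}\leq u\}$ and $\{q_{23}\leq u\}$ coincide. Their conditional probabilities given $\F_2$ are $\zeta_1([0,u])/2$ and $\zeta_2([0,u])/2$. Therefore, almost surely,
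\begin{equation}\label{share}
\zeta_i=\zeta_j\quad\text{on }[0,q_{ij}).
\end{equation}
This is a closed condition, since it says that $\zeta_i$ and $\zeta_j$ give the same integral to $(u-\cdot)_+$ for all $u\leq q_{ij}$.

\subsection{Marks of Stable Laws}

We need three lemmas. The first is an invariance property in the spirit of Panchenko's \cite{PanU}.

\begin{lem}\label{lem:reweight}
If $(r,b)$ satisfies $\GG_0$ and $\chi$ is bounded away from $0$ and $\infty$, then $(r,b)$ satisfies $\GG_0$ after reweighting by $\chi$.
\end{lem}
\begin{proof}
Let $f$ be bounded and $\F_n$-measurable, and let $R$ be the right side of \eqref{GG}. Let $U$ and $V$ be the limits of the averages over $j$ of $r_{1j}$ and of $\chi_jr_{1j}$. Test \eqref{GG} for $n+k$ replicas against $f\chi_1\cdots\chi_{n+k}$, and average over the labels of the replicas beyond $n$. This gives
$$\E\Big[f\chi_1\cdots\chi_n\Big(h(Z)(nU-R)+h'(Z)(ZU-V)\Big)\Big]=0$$
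for $h(z)=z^k$, $k\geq0$. By polynomial approximation in $C^1$ it holds for $h(z)=z^{-n}$. The terms in $U$ then cancel, and what remains is $\E^\chi[f(nr_{1,n+1}-R)]=0$.
\end{proof}

\begin{lem}\label{lem:unique}
Suppose that countably many pairs $(r^u,b^u)$ satisfy $\GG_0$. Then the joint law of $Q$ and the $b^u_i$ is determined by the functions $r^u$ and the law of $Q$. In particular, order parameters are unique in law.
\end{lem}
\begin{proof}
For bounded $\F_n$-measurable $f$ and $i\leq n$, we have
$$\E[fb_i^u]=\E\Big[f\Big(nr^u_{i,n+1}-\sum_{j\leq n,\,j\neq i}r^u_{ij}\Big)\Big].$$
This removes the marks, one factor at a time, from any joint moment.
\end{proof}

The marks in the next lemma come from the field felt by a replica, divided by $\lambda$. The idea is that of the past increments, which Arguin \cite{ArgGG} used to derive the Ghirlanda-Guerra identities for competing particle systems. We apply it at every level of the tree.

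\begin{lem}\label{lem:exist}
Suppose that $\Phi_{\lambda_0}\nu=\nu$ for some $\lambda_0>0$. Then $\nu$ can be marked so that $(c,b)$ satisfies $\GG_0$ for some $b$. If $\nu$ is hierarchical, it has order parameters.
\end{lem}
\begin{proof}
Let $\lambda\to\infty$ along $\lambda_0\sqrt k$, $k\in\N$, so that $Q$ has law $\nu$ under $\E_\lambda$. Put $b_i=1-\kappa_i/\lambda$. Let $f$ be a bounded continuous function of the overlaps and of the $b_i$ of $n$ replicas, with bounded continuous derivatives in the $b_i$. Integration by parts in $\kappa_1$ gives
\begin{equation}\label{ibp}
\E_\lambda\Big[f\Big(nc_{1,n+1}-b_1-\sum_{j=2}^nc_{1j}\Big)\Big]=O(\lambda^{-2}),
\end{equation}
the error coming from the derivatives of $f$. It also gives
$$\E_\lambda(\kappa_1/\lambda)^2=\lambda^{-2}+\E_\lambda[(1-c_{12})\kappa_1/\lambda],$$
so the $b_i$ are bounded in $L^2$. Any subsequential limit of the marked matrices therefore satisfies \eqref{GG} with $m=0$. The case $n=1$ shows that $|b_1|\leq1$ in the limit.

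Now let $\nu$ be hierarchical. Given $Q$, take centered Gaussian variables $\kappa_i(u)$, $u\in\mathbb Q\cap[0,1]$, with covariance $\E\,\kappa_i(u)\kappa_j(u')=c(u\wedge u'\wedge q_{ij})$ and with $\kappa_i(1)=\kappa_i$. Put $b_i^u=c(u)-\kappa_i(u)/\lambda$. Integration by parts in $\kappa_1(u)$ gives the same $L^2$ bound. It also gives \eqref{ibp} with $c(\cdot\wedge u)$ and $b^u$ in place of $c$ and $b$, where $f$ may depend on finitely many of the new marks. In the limit, all the pairs $(c(\cdot\wedge u),b^u)$ satisfy $\GG_0$.

Let $\zeta_i$ be the conditional law of $q_{ij}$, $j\neq i$, given $(b_i^u)_u$. The case $n=1$ says that $b_i^u=\zeta_i(c(\cdot\wedge u))$. The functions $c(\cdot\wedge u)$ and the constants span a dense subspace of $C[0,1]$, so \eqref{order} follows.
\end{proof}

\begin{prop}\label{prop:stable}
For $\nu\in\M$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Phi_\lambda\nu=\nu$ for one $\lambda>0$;
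\item[(b)] $\nu\in\St$;
\item[(c)] $\nu$ is a mixture of elements of $\bigcup_e\St_e$.
\end{enumerate}
The set $\St$ is a metrizable Choquet simplex, and each $\St_e$ is a closed face of it.
\end{prop}

The link between the two properties is well known \cite{GG,ArgGG,PanS}. We give the proof because we need the exact equivalence for a single covariance.

\begin{proof}
Suppose that $(c,b)$ satisfies $\GG_0$. Apply \eqref{GG} first to $c_{n+1,n+2}$ and then to each $c_{i,n+1}$. For bounded $\F_n$-measurable $f$ we obtain
\begin{equation}\label{AC}
\E[fL_n]=\frac12\sum_{i\leq n}\E[f(b_{n+1}-b_i)].
\end{equation}
Moreover $\E[c_{12}b_1]=\E b_1^2$ and $\E[c_{12}b_3]=\E[c_{13}b_2]=\frac12\E[b_1b_2+b_2^2]$. Hence
\begin{equation}\label{dissip}
\E[c_{12}L_2]=-\tfrac14\,\E(b_1-b_2)^2 .
\end{equation}

Assume (a). Every $\Phi_{\sqrt t}\nu$ then satisfies (a), and can be marked by Lemma \ref{lem:exist}. By \eqref{generator} and \eqref{dissip}, the periodic function $t\mapsto\E_{\sqrt t}\,c_{12}$ is nonincreasing. It is thus constant, so the marks of $\nu$ satisfy $b_1=b_2$ a.s. Conditioning on their common value gives (c).

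Let $\nu\in\St_e$. The pair $(c,e)$ still satisfies $\GG_0$ when the marks $\kappa_i$ are added, because the law of $\kappa_1,\dots,\kappa_n$ given $Q$ involves only the first $n$ replicas. Apply Lemma \ref{lem:reweight} to $e^{\lambda\kappa_i}$ truncated from above and below, and remove the truncation using the moment bounds above. This shows that $\Phi_\lambda\nu\in\St_e$ for all $\lambda$. By \eqref{AC} the derivative in \eqref{generator} vanishes for all $t$. Thus (c) implies (b), which implies (a).

By (c), $\St$ is compact. If a finite signed measure is invariant under a Markov kernel, so is its positive part. The invariant measures therefore form a lattice cone, and $\St$ is a simplex.

Finally, suppose that $\nu\in\St_e$ is a proper convex combination of $\nu_1,\nu_2\in\St$. The same combination of their marked versions is a marked version of $\nu$. By Lemma \ref{lem:unique} its marks equal $e$, so $\nu_1,\nu_2\in\St_e$.
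\end{proof}

Thus $\St_e$ is the set of stable laws of energy $e$. We put $\U_e=\U\cap\St_e$. For a closed set $D$ of probability measures on $[0,1]$, let $\U_D$ be the set of hierarchical laws that have order parameters with values in $D$.

\begin{cor}\label{cor:face}
The order parameters of any $\nu\in\U$ satisfy $\zeta_1(c)=\zeta_2(c)$ a.s. If $\zeta(c)$ is constant on $D$, then $\U_D$ is a closed face of $\St$. For $D=\{\zeta:\zeta(c)=e\}$ we have $\U_D=\U_e$.
\end{cor}
\begin{proof}
The first claim follows from \eqref{generator} and \eqref{dissip}. If $\zeta(c)=e$ on $D$, then $\U_D\subset\St_e$. The marks live in a compact space and \eqref{order} passes to weak limits, so $\U_D$ is closed. It is a face by Lemmas \ref{lem:exist} and \ref{lem:unique}, exactly as above. The same two lemmas give the last claim.
\end{proof}

\subsection{Examples}

\subsubsection{Cascades}

For each probability measure $\zeta$ on $[0,1]$, exactly one hierarchical law satisfies \eqref{order} with the deterministic marks $\zeta_i=\zeta$. It is the RPC with overlap distribution $\zeta$ \cite{BR}, \cite[Chapter 2]{PanBook}, and it depends continuously on $\zeta$ \cite{Arg}. By Corollary \ref{cor:face} with $D=\{\zeta\}$, it is an extreme point of $\St$ for every $c$.

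\subsubsection{Poisson sums}

Fix a closed set $D$ on which $\zeta(c)$ is constant, and $0<m<1$.

\begin{df}
$\T_m(D)$ is the set of hierarchical laws $\eta\in\M$ with the following two properties. The overlaps are bounded below by a positive constant. There are marks $\zeta_i\in D$ such that $(\psi,\zeta(\psi))$ satisfies $\GG_m$ for every bounded Borel $\psi$ with $\psi(0)=0$.
\end{df}

The set $\T_m(D)$ is convex. For $\eta\in\T_m(D)$, let $\mu_\alpha$, $\alpha\in\N$, be independent directing measures of $\eta$, placed in mutually orthogonal subspaces. Let $(\xi_\alpha)$ be an independent Poisson process on $(0,\infty)$ with intensity $mu^{-1-m}du$. The \emph{Poisson sum} $\eta^\oplus\in\M$ is the law of
$$\mu=\sum_\alpha\xi_\alpha\mu_\alpha\Big/\sum_\alpha\xi_\alpha .$$
Its replicas are divided into blocks according to $\alpha$. Replica $n+1$ joins a block that holds $n'$ of the first $n$ replicas with probability $(n'-m)/n$ \cite[Chapter 3]{Pitman}. In particular the first $n$ replicas lie in one block with probability at least $1-nm$. Hence $\dist(\eta,\eta^\oplus)\to0$ as $m\to0$, uniformly in $\eta$.

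\begin{prop}\label{prop:sum}
If $\eta\in\T_m(D)$, then $\eta^\oplus$ is an extreme point of $\U_D$.
\end{prop}
\begin{proof}
Give each replica the mark that it has in its block. Overlaps between blocks vanish. Multiplying $\GG_m$ inside the block of replica $1$ by the joining probability, we obtain $\GG_0$ for $(\psi,\zeta(\psi))$ whenever $\psi(0)=0$. It is trivial for constants, so $\eta^\oplus\in\U_D$.

Let $F$ and $G$ be functions of $\mu$ given by $\mu^{\otimes n}$-averages of continuous functions of the overlaps. We claim that
\begin{equation}\label{mixing}
\mathrm{Cov}\big(G(\mu),F(\mu^\lambda)\big)\longrightarrow0\qquad\text{as }\lambda\to\infty.
\end{equation}
Since $c(0)=0$, the fields on the different subspaces are independent. Let $Z_\alpha$ be the normalizing constant of $\mu_\alpha$ in \eqref{cavity}, and set $W_\alpha=Z_\alpha/(\E Z_\alpha^m)^{1/m}$. Then $\mu^\lambda\propto\sum_\alpha\xi_\alpha W_\alpha\mu_\alpha^\lambda$, and $(\xi_\alpha W_\alpha)$ is a Poisson process with the same intensity as $(\xi_\alpha)$.

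View the $\xi_\alpha$, together with their measures and fields, as a single Poisson process. We can compute $G(\mu)$ from the points with $\xi_\alpha>\varepsilon$, and $F(\mu^\lambda)$ from those with $\xi_\alpha W_\alpha>\varepsilon$, up to $L^1$ errors that vanish with $\varepsilon$ uniformly in $\lambda$. The mean number of points in both regions is
$$\varepsilon^{-m}\,\E[1\wedge W_1^m]\leq\varepsilon^{-m}\,\E W_1^{m/2}.$$

Let $d>0$ be a lower bound for the overlaps under $\eta$. The matrix $(c_{ij}-c(d))$ is positive semi-definite. So $Z_1$ has the law of $e^{\lambda\sqrt{c(d)}g}Z'$, where $g$ is a standard Gaussian independent of $Z'$. By the Cauchy-Schwarz inequality for $Z'$,
$$\E W_1^{m/2}\leq e^{-\lambda^2m^2c(d)/8}\longrightarrow0 .$$
Disjoint regions of a Poisson process are independent, and \eqref{mixing} follows.

The functions $G$ are dense in $L^2(\eta^\oplus)$, so \eqref{mixing} extends to all bounded measurable $G$. If $G$ is the bounded density of a stable law $\nu'$ with respect to $\eta^\oplus$, then $\nu'(F)=\E[G(\mu)F(\mu^\lambda)]\to\eta^\oplus(F)$. Thus $\nu'=\eta^\oplus$, and $\eta^\oplus$ is extreme.
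\end{proof}

For instance, take $c(q)=q$, $m<x<1$ and $0<d<a\leq1$. Sample a Poisson-Dirichlet partition with parameters $(x,-m)$, with overlap $a$ inside the blocks and $d$ between them. It satisfies $\GG_m$ with $\zeta=m\delta_0+(x-m)\delta_d+(1-x)\delta_a$. Let $\eta$ be a mixture of two such laws whose measures $\zeta$ differ but have the same mean. Then $\eta^\oplus$ is stable, ergodic and hierarchical, and it is not an RPC.

\section{Geometry of the Hierarchical Stable Laws}\label{sec:geometry}

Let $\mathcal A(D)$ be the set of $\nu\in\M$ such that $\dist(\nu,\T_m(D))\to0$ as $m\to0$. It is closed, and it is convex because each $\T_m(D)$ is. By Proposition \ref{prop:sum}, every element of $\mathcal A(D)$ is a limit of extreme points of $\U_D$. The Krein-Milman theorem and Corollary \ref{cor:face} give the following criterion.

\begin{lem}\label{lem:criterion}
Let $D$ be closed, with more than one element, and let $\zeta(c)$ be constant on $D$. If every extreme point of $\U_D$ lies in $\mathcal A(D)$, then $\U_D$ is the Poulsen simplex.
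\end{lem}

It remains to deform a solution of $\GG_0$ into a solution of $\GG_m$. We first do so above a level $s$, and then move the overlaps slightly to bring the order parameters back into $D$.

\subsection{A Change of Measure}

Let $\nu$ be an extreme point of $\U$, and let $\prob$ be the joint law of its overlaps and order parameters. Let $q_0$ be the smallest point of the support of $q_{12}$. Then $\zeta_i([q_0,1])=1$ a.s., by \eqref{order} with $n=1$.

\begin{prop}\label{prop:tilt}
Let $q_0<s<1$. For all small $m>0$ there is a marked matrix with law $\prob_m$, carried by the support of $\prob$, such that
\begin{enumerate}
\item[(i)] $\zeta_i([0,s])\geq m$ almost surely;
\item[(ii)] $(\psi,\zeta(\psi))$ satisfies $\GG_m$ for every bounded Borel $\psi$ vanishing on $[0,s]$;
\item[(iii)] $\prob_m\to\prob$ weakly as $m\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Call \emph{clusters} the classes of the equivalence relation $q_{ij}>s$. By \eqref{share}, $x_i=\zeta_i([0,s])$ is constant on each cluster. By \eqref{order}, replica $n+1$ joins a cluster with value $x$ that holds $n'$ of the first $n$ replicas with conditional probability $(n'-x)/n$.

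\medskip\noindent\emph{Step 1: removing the small values of $x$.}
The event that there is only one cluster depends only on the null sets of $\mu$, which \eqref{cavity} does not change. Since $\nu$ is extreme and $s>q_0$, this event has probability zero. On $\{x_1=0\}$ every replica joins the first cluster. Hence $x_1>0$ a.s.

For small $a>0$, let $Z_a$ be the asymptotic frequency of $\{i:x_i\geq a\}$. Reweight $\prob$ by $\varepsilon+\mathbf 1\{x_i\geq a\}$, let $\varepsilon\to0$, and condition on $\{x_1\geq a\}$. The resulting law is given on $\F_n$ by
$$f\longmapsto\E\big[f\,\mathbf 1\{x_1,\dots,x_n\geq a\}\,Z_a^{-n}\,\big|\,Z_a>0\big].$$
It is exchangeable, is carried by the support of $\prob$, and satisfies \eqref{order} by Lemma \ref{lem:reweight}. It tends to $\prob$ as $a\to0$, because $Z_a\to1$.

It suffices to construct $\prob_m$ for this law, since we can afterwards let $a$ tend to $0$ slowly with $m$. So we assume from now on that $x_i\geq a$. Extremality is not used again.

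\medskip\noindent\emph{Step 2: conditioning on the future clusters.}
Replica $n+1$ opens a new cluster with conditional probability at least $a/n$. By the conditional Borel-Cantelli lemma there are infinitely many clusters. Let $X_1,X_2,\dots$ be their values of $x$ in order of appearance, and put $\mathcal G_n=\F_n\vee\sigma(X_1,X_2,\dots)$. Let $\psi$ vanish on $[0,s]$ and write $r_{ij}=\psi(q_{ij})$. We claim that for $i\leq n$,
\begin{equation}\label{future}
n\,\E[r_{i,n+1}\mid\mathcal G_n]=R,\qquad\text{where }R=\zeta_i(\psi)+\sum_{j\leq n,\,j\neq i}r_{ij}.
\end{equation}

Let $f$ be bounded and $\F_n$-measurable. Let $g$ be a bounded function of the values of $x$ on the first $l\geq1$ clusters that do not meet $\{1,\dots,n\}$. Let $T$ be the index of the replica that opens the last of these. For $N>n$ set
$$\alpha_N=\E[fg\,r_{i,n+1};\,T=N],\qquad\gamma_N=\E[fgR;\,T=N].$$
If $r_{ij}\neq0$, then $j$ belongs to the cluster of $i$. Moving such a replica $j>n$ to position $n+1$ does not change the order in which new clusters appear. By exchangeability,
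$$\E[fg\,r_{ij};\,T=N]=
\begin{cases}\alpha_N,&n<j<N,\\ 0,&j=N,\\ \alpha_{N+1},&j=N+1.\end{cases}$$
The variable $fg\mathbf 1\{T=N\}$ is $\F_N$-measurable, so \eqref{order} gives
$$N\alpha_{N+1}=\gamma_N+(N-1-n)\alpha_N .$$
Since $\alpha_{n+1}=0$, summation over $n<N\leq M$ yields
$$M\alpha_{M+1}+n\sum_{N\leq M}\alpha_N=\sum_{N\leq M}\gamma_N .$$
The series $\sum|\alpha_N|$ converges, so $M\alpha_{M+1}\to0$ along a subsequence. This proves \eqref{future}.

Write $S_j=X_1+\dots+X_j$, and let $K_n$ be the number of clusters among the first $n$ replicas. Taking $\psi=\mathbf 1_{(s,1]}$ in \eqref{future}, we get
\begin{equation}\label{new}
\prob(K_{n+1}=K_n+1\mid\mathcal G_n)=S_{K_n}/n .
\end{equation}

\medskip\noindent\emph{Step 3: the density.}
Fix $k\in\N$ and $m<a/2$. For $1\leq n\leq k$ define
$$h_n=\frac1C\ \prod_{j=1}^{n-1}\frac j{j-m}\ \prod_{j=K_n}^k\frac{S_j}{S_j-m}.$$
Here $C$ is the conditional expectation of $\prod_{j=1}^kS_j/(S_j-m)$ given the multiset $\{X_1,\dots,X_k\}$. Thus $\E h_1=1$.

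The ratio $h_{n+1}/h_n$ equals $n/(n-m)$ if replica $n+1$ joins an old cluster. Otherwise it has the additional factor $1-m/S_{K_n}$. By \eqref{new}, $(h_n)$ is a $\mathcal G_n$-martingale.

A permutation of the first $k$ replicas only permutes $X_1,\dots,X_{K_k}$, so it leaves $h_k$ unchanged. The first $k$ replicas are therefore exchangeable under $h_k\prob$. Moreover $r_{1,n+1}$ vanishes unless replica $n+1$ joins an old cluster. Hence, for $n<k$ and bounded $\F_n$-measurable $f$, \eqref{future} with $i=1$ gives
\begin{equation}\label{tilted}
(n-m)\,\E[h_kf\,r_{1,n+1}]=n\,\E[h_nf\,r_{1,n+1}]=\E[h_nfR]=\E[h_kfR].
\end{equation}

Let $\prob_m$ be a subsequential limit of $h_k\prob$ as $k\to\infty$. It is exchangeable and carried by the support of $\prob$. It satisfies (i), because the condition $\zeta([0,s])\geq a$ is closed. Equation \eqref{tilted} passes to the limit for continuous $f$ and $\psi$. This determines the conditional law of $q_{1,n+1}$ on $(s,1]$, and (ii) follows.

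\medskip\noindent\emph{Step 4: the density is close to one.}
For fixed $n$, the ratio $h_n/h_1$ tends to $1$ as $m\to0$, uniformly in $k$ and in the configuration. So (iii) will follow from
\begin{equation}\label{uniform}
\lim_{m\to0}\ \sup_k\ \E|h_1-1|=0 .
\end{equation}

By \eqref{new}, given all the $X_j$, the first $k$ replicas lie in distinct clusters with probability $\prod_{j<k}S_j/j$. Restricted to this event, the law of $(X_1,\dots,X_k)$ is symmetric. Thus, given the multiset, the probability of an ordering is proportional to $\prod_{j<k}S_j^{-1}$, and hence to $\prod_{j\leq k}X_j/S_j$. The last product is the probability that independent exponential variables with rates $X_1,\dots,X_k$ come out in decreasing order.

We may therefore fix the multiset and generate the ordering from such variables. Given their order, their maximum $Y$ is a sum of independent exponential variables with rates $S_1,\dots,S_k$. Consequently
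$$h_1=\frac{\mathsf E[e^{mY}\mid\text{order}]}{\mathsf E[e^{mY}]},$$
where $\mathsf E$ and $\mathsf P$ refer to the exponential variables.

Choose $y\geq0$ with $\sum_{j\leq k}e^{-X_jy}=1$. All the rates are at least $a$, so for $u\geq0$,
$$\mathsf P(Y>y+u)\leq e^{-au},\qquad\mathsf P(Y<y-u)\leq\exp(-e^{au}).$$
Hence $\mathsf E|e^{m(Y-y)}-1|\to0$ as $m\to0$, uniformly in $k$ and in the multiset. This proves \eqref{uniform}.
\end{proof}

Every closed property that holds $\prob$-a.s. holds $\prob_m$-a.s. This applies to the hierarchical inequalities, to \eqref{share}, to $\zeta_i\in D$, and to the bounds $q_{ij}\geq q_0$ and $\zeta_i([q_0,1])=1$.

\begin{lem}\label{lem:relabel}
Let $\varphi_\zeta:[0,1]\to[0,1]$ be nondecreasing maps, jointly measurable in $(\zeta,q)$, all equal to the same constant $d>0$ on $[0,s]$. Suppose that $\prob_m$-a.s.
$$\varphi_{\zeta_1}(q_{12})=\varphi_{\zeta_2}(q_{12})\qquad\text{and}\qquad
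\zeta_1':=\zeta_1\circ\varphi_{\zeta_1}^{-1}+m(\delta_0-\delta_d)\in D.$$
Then the law under $\prob_m$ of $q'_{ij}=\varphi_{\zeta_i}(q_{ij})$, $i\neq j$, with $q'_{ii}=1$, belongs to $\T_m(D)$.
\end{lem}
\begin{proof}
The new matrix is symmetric, exchangeable and bounded below by $d$. It is hierarchical because $q_{ij}\geq q_{ik}$ implies $q'_{ij}\geq q'_{ik}$. Property (ii) specifies a conditional law on $(s,1]$, so it applies to the $\F_1$-measurable function $\psi\circ\varphi_{\zeta_1}-\psi(d)$. This gives
$$(n-m)\,\E[\psi(q'_{1,n+1})\mid\F_n]=\zeta_1(\psi\circ\varphi_{\zeta_1})-m\psi(d)+\sum_{j=2}^n\psi(q'_{1j}).$$
When $\psi(0)=0$, this is $\GG_m$ with the marks $\zeta_i'$.
\end{proof}

\subsection{One Cavity Field}

\begin{thm}\label{thm:poulsen}
For every covariance $c$ and every $0<e<1$, the set $\U_e$ of hierarchical stable laws of energy $e$ is the Poulsen simplex.
\end{thm}
\begin{proof}
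The function $c$ is an increasing homeomorphism of $[0,1]$. So the map $(q_{ij})\mapsto(c_{ij})$ induces an affine homeomorphism from $\U_e$ onto the corresponding set for the covariance $q$. We may thus assume that $c(q)=q$. Let $D$ be the set of measures on $[0,1]$ with mean $e$. By Lemma \ref{lem:criterion}, we must show that an extreme point $\nu$ of $\U_e=\U_D$ lies in $\mathcal A(D)$.

Suppose first that $q_0<e$. Take $0<\delta<(e-q_0)/2$, and put $s=q_0+\delta$ and $d=s+\delta$. For $\zeta\in D$ carried by $[q_0,1]$, set
$$b(\zeta)=\int(q-s)_+\,\zeta(dq)=e-s+\int(s-q)_+\,\zeta(dq)\ \in\ [e-s,\,e-q_0],$$
$$B(\zeta)=\frac{e-(1-m)d}{b(\zeta)},\qquad\varphi_\zeta(q)=d+B(\zeta)(q-s)_+ .$$
We have
$$1-\frac{2\delta}{e-q_0}\ \leq\ B(\zeta)\ \leq\ 1-\frac{\delta-md}{e-s}.$$
Since $e<1$, the upper bound is at most $1-\delta/(1-s)$ for small $m$. Then $\varphi_\zeta$ takes values in $[0,1]$.

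The number $b(\zeta)$ depends only on the restriction of $\zeta$ to $[0,s)$. By \eqref{share}, $\varphi_{\zeta_1}(q_{12})=\varphi_{\zeta_2}(q_{12})$. The measure $\zeta_1'$ of Lemma \ref{lem:relabel} is nonnegative by (i), and its mean is $(1-m)d+B(\zeta_1)b(\zeta_1)=e$. The lemma therefore produces an element of $\T_m(D)$.

On $[q_0,1]$ we have $|\varphi_\zeta(q)-q|\leq2\delta+2\delta/(e-q_0)$. Together with (iii), this gives
$$\limsup_{m\to0}\ \dist(\nu,\T_m(D))\leq2\delta+\frac{2\delta}{e-q_0}.$$
Letting $\delta\to0$ shows that $\nu\in\mathcal A(D)$.

If $q_0=e$, then $q_{12}=e$ a.s. In this case $\nu$ is the limit as $\varepsilon\to0$ of the RPC's with overlap distributions $\varepsilon\delta_0+(1-\varepsilon)\delta_{e/(1-\varepsilon)}$. These are extreme points of $\U_e$ covered by the first case, and $\mathcal A(D)$ is closed.
\end{proof}

Lindenstrauss, Olsen and Sternfeld \cite{LOS} proved three facts about the Poulsen simplex. It contains every metrizable Choquet simplex as a closed face. Its extreme points form a space homeomorphic to $\ell^2$. Its affine homeomorphisms act transitively on its extreme points. In particular, the convex geometry of $\U_e$ does not distinguish an RPC from any other ergodic law in it.

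\begin{cor}
The closure of the set of ergodic hierarchical laws is exactly the set of hierarchical solutions of the Ghirlanda-Guerra identities for the function $c$. For $0<e<1$, the RPC's are nowhere dense in $\U_e$, and the ergodic laws that are not RPC's form a dense $G_\delta$ subset of it. The full simplex $\St$ is neither a Bauer simplex nor the Poulsen simplex.
\end{cor}
\begin{proof}
By Proposition \ref{prop:stable}, the extreme points of $\St$ lie in the compact set $\bigcup_e\St_e$. The faces $\U_0$ and $\U_1$ are single points. The first claim now follows from Theorem \ref{thm:poulsen}.

The extreme points of $\U_e$ form a dense $G_\delta$. The RPC's form a closed set of extreme points. This set has empty interior, because the non-extreme points are dense.

A closed face of a Bauer simplex is Bauer, so $\St$ is not Bauer. The midpoint of $\U_0$ and $\U_1$ lies in no face $\St_e$, so it is not a limit of extreme points.
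\end{proof}

\subsection{Several Cavity Fields}

For a nonempty set $P\subset\N=\{1,2,\dots\}$, let $\U^P$ be the set of hierarchical laws that are stable for each covariance $q^p$, $p\in P$. Divergence of $\sum_{p\in P}1/p$ is the familiar genericity condition for mixed $p$-spin models \cite{PanBook}, so the first half of the next theorem is expected. The second half shows that nothing weaker suffices.

\begin{thm}\label{thm:muntz}
\begin{enumerate}
\item[(a)] If $\sum_{p\in P}1/p=\infty$, then $\U^P$ is the Bauer simplex whose extreme points are the RPC's.
\item[(b)] If $\sum_{p\in P}1/p<\infty$, then $\U^P$ has a closed face that is the Poulsen simplex and whose directing measures live on the unit sphere. Hence every metrizable Choquet simplex is affinely homeomorphic to a closed face of $\U^P$.
\end{enumerate}
\end{thm}

For (b) we use the quantitative form of M\"untz's theorem \cite{CE,LK}. It states that if $\sum_{p\in P}1/p<\infty$, there is $A\geq2$ such that, for each $p\in P$, the distance in $L^1[\frac12,1]$ from $q^p$ to the span of $\{q^{p'}:p'\in P\cup\{0\},\,p'\neq p\}$ is at least $A^{-p}$.

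\begin{proof}
(a) Let $\nu\in\U^P$. Its order parameters are unique in law, so they do not depend on $p$. By Corollary \ref{cor:face}, $\zeta_1(q^p)=\zeta_2(q^p)$ for all $p\in P$. By M\"untz's theorem, $\zeta_1=\zeta_2$. Conditionally on this common value, the law is an RPC. The mixing measure is the law of $\zeta_1$, so it is unique. Conversely every RPC belongs to $\U^P$, and the RPC's form a compact set.

(b) By the Hahn-Banach theorem there are functions $g_p$, $p\in P$, on $[\frac12,1]$ with $\|g_p\|_\infty\leq A^p$ and
$$\int_{1/2}^1g_p(q)\,q^{p'}dq=\mathbf 1\{p=p'\}\qquad\text{for }p'\in P\cup\{0\}.$$
Put $\varepsilon=1/(2A)$. For a probability measure $\rho$ on $[0,\varepsilon]$, let $\hat\rho$ be the measure on $[\frac12,1]$ with density
$$2-\sum_{p\in P}\rho(q^p)\,g_p .$$
This density lies between $1$ and $3$ and integrates to one. Let $D$ be the set of all measures $\frac12(\rho+\hat\rho)$. It is compact, and $\zeta(q^p)=\int_{1/2}^1q^pdq$ for all $\zeta\in D$ and $p\in P$. By Corollary \ref{cor:face}, $\U_D$ is a closed face of the stable simplex of each $q^p$, and therefore of $\U^P$.

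Every $\zeta\in D$ charges every neighborhood of $1$. By \eqref{order} and the conditional Borel-Cantelli lemma, $\sup_{j>1}q_{1j}=1$ a.s. Thus $\|v_1\|=1$ a.s.

It remains to check the hypothesis of Lemma \ref{lem:criterion}, with $c(q)=q^p$ for any one $p\in P$. Let $\nu$ be an extreme point of $\U_D$, so that $q_0\leq\varepsilon$. For small $\delta>0$, put $s=q_0+\delta<\frac12$ and $d=s\wedge\varepsilon$.

Let $\zeta=\frac12(\rho+\hat\rho)$ be carried by $[q_0,1]$ and satisfy $\zeta([0,s])\geq m$. On $[0,\frac12)$ define $\varphi_\zeta(q)=(q\vee d)\wedge\varepsilon$, which equals $d$ on $[0,s]$. Then
$$\rho'=\rho\circ\varphi_\zeta^{-1}+2m(\delta_0-\delta_d)$$
is a probability measure on $[0,\varepsilon]$. On $[\frac12,1]$, let $\varphi_\zeta$ be the increasing map that sends $\hat\rho$ to $\widehat{\rho'}$. With this choice $\zeta'=\frac12(\rho'+\widehat{\rho'})\in D$.

If $q_{12}<\frac12$, then $\varphi_\zeta(q_{12})$ does not depend on $\zeta$. If $q_{12}\geq\frac12$, then \eqref{share} shows that $\zeta_1$ and $\zeta_2$ have the same $\rho$, so they are equal. Lemma \ref{lem:relabel} therefore produces an element of $\T_m(D)$.

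Finally, $|\rho'(q^p)-\rho(q^p)|\leq p\varepsilon^{p-1}\delta+2m\varepsilon^p$. So the densities of $\hat\rho$ and $\widehat{\rho'}$ differ by $O(\delta+m)$, uniformly in $\rho$. Both are at least $1$. Hence $|\varphi_\zeta(q)-q|=O(\delta+m)$ on $[q_0,\varepsilon]\cup[\frac12,1]$, which contains all the overlaps. By (iii),
$$\limsup_{m\to0}\ \dist(\nu,\T_m(D))=O(\delta).$$
Letting $\delta\to0$ gives $\nu\in\mathcal A(D)$.
\end{proof}

\end{document}
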